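# Limits of Convexification by Phase Shifters: One Reactive-Power Constraint Makes Optimal Power Flow Inapproximable

Claude

*Autonomous unpublished manuscript*

***Abstract*—With enough controllable phase shifters, the active-power optimal power flow (OPF) problem has an exact second-order cone relaxation, provided that line angles are moderate and that the problem is feasible for all permitted voltage magnitudes. This result has been asserted to survive upper limits on reactive injections. We determine how far it extends to bus limits $Q+\tau P\le H$ with $\tau\ge0$. Suppose that the lines have impedance angle $\varphi$, that angle differences are at most $\bar\theta\le\varphi$, and that the limited buses have no lower bound on active power. If $\tau\ge\cot(\varphi-\bar\theta)$, the relaxation remains exact under any number of limits. For every smaller rational $\tau$ and every rational X/R ratio, one limit makes the optimal value of a convex increasing cost NP-hard to approximate within an exponential factor, although both hypotheses hold and a feasible point is supplied. For an ordinary reactive upper limit ($\tau=0$), this is true even for loss minimization and arbitrarily small angles. With many limits below the threshold, loss minimization is NP-hard on trees. The hard instances have narrow voltage bands, and fixed magnitudes in the case of trees.**

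## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of an AC network. One source of its nonconvexity is that the angle differences must sum to zero around each cycle. Controllable phase shifters on the lines outside a spanning tree remove this requirement. A second-order cone program (SOCP) then solves the problem, provided that loads may be over-satisfied [3], [4].

The paper [5] replaces over-satisfaction by a bound on the line angles, for trees with fixed voltage magnitudes. Sojoudi and Lavaei [1] extend this to meshed networks with phase shifters and variable magnitudes, using their theory of generalized network flows [2]. They need two assumptions: an angle bound, and feasibility for every permitted choice of magnitudes.

The theorems of [1] concern active power. Remark 1 of that paper states, without proof, that they also hold under constraints $Q_k\le Q_k^{\max}$ if every line has X/R ratio greater than 1. It refers to a similar statement for trees in [6]. The claim is plausible, because reactive upper limits are harmless under over-satisfaction [7], and because the known obstructions have other causes:

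- The inexact examples of [8] rely on generation lower bounds.
- The NP-hardness proof for trees in [9] prescribes a reactive load exactly, and so bounds it from below.
- The strong NP-hardness proof in [10] uses the cycle constraints that phase shifters remove.
- The inapproximability results of [11] use discrete loads.

Moreover, [9] and [10] concern the existence of a feasible point, which the second assumption of [1] grants in advance.

This work shows that the claim is false and identifies what can replace it. We study *capability limits* $Q_k+\tau P_k\le H_k$, under both assumptions of [1]. For lines with impedance angle $\varphi$ and angle bound $\bar\theta$, and limited buses without an active-power lower bound, the dividing slope is

$$\tau^\star=\cot(\varphi-\bar\theta).$$

At or above this slope, the relaxation is exact (Theorem 1). Below it, a single limit makes a convex increasing cost NP-hard to approximate within a factor exponential in the number of buses (Theorem 2). For example, $\tau^\star\approx0.39$ when X/R is 5 and $\bar\theta=10^\circ$.

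Since $\tau^\star>0$, an ordinary reactive limit is always on the hard side. For such a limit the inapproximability holds even for total loss (Theorem 3). Finally, loss minimization with many limits below the threshold is NP-hard on trees (Theorem 4). The hardness results hold for each fixed rational X/R ratio and slope, and use narrow voltage bands or fixed magnitudes. Unless P = NP, they rule out every polynomial-time method, and not only the SOCP relaxation.

*Notations:* The imaginary unit is $\mathrm i$, and $*$ denotes conjugation. The sets of buses and lines are $\mathcal N$ and $\mathcal L$, and $\mathcal N(k)$ is the set of neighbors of bus $k$. An angle is called *rational* if the tangent of its half is rational. Such angles are dense and have rational sines and cosines. We set $\cot0=\infty$.

## II. Illustrative Example

Consider the path 1–2–3–4 with unit voltage magnitudes. Every line has admittance $25-50\mathrm i$ and flow limit 20, so that

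$$P_{lm}=25(1-\cos\theta_{lm})+50\sin\theta_{lm},\qquad Q_{lm}=50(1-\cos\theta_{lm})-25\sin\theta_{lm}.$$

The flow limits force $|\theta_{lm}|<22^\circ$. In this range $P_{lm}$ increases with the angle and $Q_{lm}$ decreases. The problem is to minimize $P_1+P_2+10P_3+P_4$, which is the total loss plus $9P_3$, subject to

$$P_1\ge0,\qquad P_2\ge15,\qquad Q_3\le4 .$$

### A. Original Problem

Let $\alpha=\arccos(24/25)$. The pair $(P_{lm},Q_{lm})$ equals $(15,-5)$ at the angle $\alpha$ and $(-13,9)$ at $-\alpha$.

The constraint $P_1\ge0$ gives $P_{21}\le0$, so $P_{23}\ge15$ and $\theta_{23}\ge\alpha$. Then $Q_{32}\ge9$, so $Q_{34}\le-5$ and $\theta_{34}\ge\alpha$. Each of these two lines therefore loses at least 2 units.

Since $P_{lm}+2Q_{lm}=125(1-\cos\theta_{lm})$, we also have $P_3+2Q_3\ge10$, and hence $P_3\ge2$. The cost is thus at least 22. This value is attained at $(\theta_{12},\theta_{23},\theta_{34})=(0,\alpha,\alpha)$.

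### B. Relaxed Problem

The relaxation replaces $e^{\mathrm i\theta_{lm}}$ by a number $W_{lm}$ in the unit disk. The choice $W_{12}=0.7-0.15\mathrm i$, $W_{23}=W_{34}=1$ gives the injections $(0,15,0,0)$ and $Q_3=0$. It is feasible and costs 15. Hence the relaxation is inexact, although both assumptions of [1] hold and X/R equals 2.

The reactive limit has made it profitable to waste power near bus 2. In the proofs below, line (1,2) is replaced by a network in which wasting as much power as possible is NP-hard.

## III. Main Results

### A. OPF with Capability Limits

Each line has admittance $y_{lm}=g_{lm}-\mathrm ib_{lm}$ with $g_{lm},b_{lm}>0$, and impedance angle $\varphi_{lm}=\arctan(b_{lm}/g_{lm})$. The lines outside a spanning tree carry controllable phase shifters, so the angles $\theta_{lm}=-\theta_{ml}$ are independent variables. With $U_k=|V_k|$, the flows and net injections are

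$$P_{lm}+\mathrm iQ_{lm}=y_{lm}^*\big(U_l^2-U_lU_me^{\mathrm i\theta_{lm}}\big),\qquad P_k+\mathrm iQ_k=\sum_{l\in\mathcal N(k)}(P_{kl}+\mathrm iQ_{kl}).\tag{1}$$

Given convex nondecreasing costs $f_k$ and a set $\mathcal K$ of *limited buses*, the OPF problem minimizes $\sum_kf_k(P_k)$ subject to

$$
\begin{aligned}
&P_k^{\min}\le P_k\le P_k^{\max},\quad U_k^{\min}\le U_k\le U_k^{\max}, &&k\in\mathcal N, &&\text{(2a)}\\
&P_{lm},P_{ml}\le P_{lm}^{\max},\quad|\theta_{lm}|\le\pi/2, &&(l,m)\in\mathcal L, &&\text{(2b)}\\
&Q_k+\tau_kP_k\le H_k, &&k\in\mathcal K. &&\text{(2c)}
\end{aligned}
$$

Here $U_k^{\min}>0$, and $\tau_k=\cot\psi_k$ with $\psi_k\in(0,\pi/2]$. Loads are absorbed into the bounds and costs. Unspecified power bounds are infinite. The choice $f_k(P)=P$ at every bus is *loss minimization*.

An angle satisfying (2b) is called *admissible*. The bound $\pi/2$ only selects the normal operating branch (see Remark 1). The assumptions of [1], with the first written in terms of angles, are as follows.

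*Assumption 1:* For all permitted magnitudes, every admissible angle satisfies $|\theta_{lm}|\le\bar\theta_{lm}$, where $\bar\theta_{lm}\le\varphi_{lm}$.

*Assumption 2:* For every permitted choice of magnitudes, the problem with those magnitudes fixed is feasible.

### B. Exactness of SOCP Relaxation

The SOCP relaxation replaces $U_k^2$ by $W_{kk}$ and $U_lU_me^{\mathrm i\theta_{lm}}$ by $W_{lm}=W_{ml}^*$. It imposes $|W_{lm}|^2\le W_{ll}W_{mm}$ and drops the bound $\pi/2$. It is *exact* if one of its optimal solutions comes from a feasible point of (2).

*Assumption 3:* Every limited bus $k$ of degree at least two satisfies both of the following conditions.

(a) $\psi_k+\bar\theta_{kl}\le\varphi_{kl}$ for all $l\in\mathcal N(k)$. Equivalently, $\tau_k\ge\cot(\varphi_{kl}-\bar\theta_{kl})$.

(b) For permitted magnitudes and admissible angles, $P_k<P_k^{\min}$ implies (2c). This is vacuous if $P_k^{\min}=-\infty$.

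**Theorem 1:** *Under Assumptions 1–3, the SOCP relaxation is exact. More precisely, if $(\mathbf P^{\rm opt},\mathbf W^{\rm opt})$ is any solution of the relaxation, then (2) has an optimal point with $U_k^2=W_{kk}^{\rm opt}$ and $P_k\le P_k^{\rm opt}$ for all $k$.*

The first step of the proof is the over-satisfaction argument of [3], [4]. The second extends the box-preserving property of [2].

*Proof:* Fix $U_k=\sqrt{W_{kk}^{\rm opt}}$. On each line, increase $\mathrm{Re}\,W_{lm}$ to the nonnegative value at which $|W_{lm}|=U_lU_m$. No active or reactive flow increases at either end. This gives admissible angles $\theta^0$ that satisfy (2c) and $P_k(\theta^0)\le P_k^{\rm opt}$ for all $k$. Let $\theta^1$ be feasible for the same magnitudes, by Assumption 2.

Up to terms that do not depend on the angle, (1) gives

$$P_{kl}=-U_kU_l|y_{kl}|\cos(\varphi_{kl}+\theta_{kl}),\qquad Q_{kl}+\tau_kP_{kl}=-\frac{U_kU_l|y_{kl}|}{\sin\psi_k}\cos(\varphi_{kl}+\theta_{kl}-\psi_k).$$

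The first expression increases on $[-\varphi_{kl},\varphi_{kl}]$, so the admissible angles of each line form an interval. On that interval, the sublevel sets of the second expression are intervals. Under condition (a), the second expression is also increasing there.

Orient each line from $l$ to $m$ so that $\theta^1_{lm}\ge\theta^0_{lm}$. For $t\in[0,1]^{\mathcal N}$, define

$$\theta_{lm}(t)=\theta^0_{lm}+t_l(\theta^1_{lm}-\theta^0_{lm})$$

on the oriented lines. These angles are admissible. They satisfy (2c) at each limited bus of degree one, because $\theta^0$ and $\theta^1$ do. Evaluating the injections at $\theta(t)$, let

$$F_k(t)=\max\{0,\;P_k-P_k^{\rm opt},\;Q_k+\tau_kP_k-H_k\}-\max\{0,\;P_k^{\min}-P_k\}.$$

The entry containing $H_k$ is included only at limited buses of degree at least two.

If $t_k=0$, then $\theta_{kl}(t)\le\theta^0_{kl}$ for every neighbor $l$. The first maximum vanishes, so $F_k\le0$. If $t_k=1$, then $\theta_{kl}(t)\ge\theta^1_{kl}$ for every neighbor $l$. The second maximum vanishes, so $F_k\ge0$. By the Poincaré–Miranda theorem [12], a continuous map with these signs on opposite faces of a cube has a zero.

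At a zero, the two maxima in each $F_k$ are equal. They cannot both be positive, by condition (b) and $P_k^{\min}\le P_k^{\rm opt}$. Hence both vanish. The resulting point is feasible and costs no more than the relaxed optimum. ∎

### C. Standard Lines

For the rest of the paper, fix a rational X/R ratio $\rho=\tan\varphi>0$, a bound $\bar\theta\in(0,\varphi]$, and a rational slope $\tau=\cot\psi$ with

$$0\le\tau<\cot(\varphi-\bar\theta).\tag{3}$$

A *constant* is a number that depends only on these three parameters.

By (3), there is a rational angle $\omega$ with $\max\{0,\varphi-\psi\}<\omega<\bar\theta$. Put $\varepsilon=\tan(\omega/2)/\rho$. Since $\tan(\varphi/2)\le\rho/2$, we have $\varepsilon<1/2$.

A *standard line of weight $w$* has $g=w/(\rho\sin\omega)$, $b=\rho g$, and flow limit $w(1+\varepsilon)$. At unit magnitudes its admissible angles are $[-\omega,\omega]$, and its flows are $P_{lm}=wp(\theta_{lm})$ and $Q_{lm}=wq(\theta_{lm})$, where

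$$p=u+\varepsilon\ell(u),\qquad q=\rho\varepsilon\ell(u)-\frac u\rho,\qquad u=\frac{\sin\theta}{\sin\omega},\qquad\ell(u)=u^2\,\frac{1+\cos\omega}{1+\cos\theta}.\tag{4}$$

On $[-1,1]$, the function $\ell$ is even and increasing in $|u|$. It satisfies $u^2/2\le\ell(u)\le u^2$ and $\ell(1)=1$. The line loses $2\varepsilon w\ell(u)$.

It is also useful to express the flows through $x=p(\theta)\in[\varepsilon-1,\varepsilon+1]$. Define $\chi(x)=p(-\theta)$ and $\kappa(x)=q(\theta)+\tau p(\theta)$. Differentiation gives

$$\chi'(x)=-\nu(\theta),\quad\nu(\theta)=\frac{\sin(\varphi-\theta)}{\sin(\varphi+\theta)},\qquad\kappa'(x)=-\sigma(\theta),\quad\sigma(\theta)=\cot(\varphi+\theta)-\tau.\tag{5}$$

Both $\nu$ and $\sigma$ have negative derivatives. Hence $\chi$ and $\kappa$ are convex, and $-\chi'$ and $\chi''$ are bounded below by positive constants. Moreover, $\sigma>0$ on the nonempty interval

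$$J=\big(-\omega,\ \min\{\omega,\psi-\varphi\}\big).$$

The next lemma lets us work at unit magnitudes.

**Lemma 1:** *There is an integer constant $K$ with the following property. Take a network of standard lines of total weight $w_{\rm tot}\ge1$ and a number $\eta\in(0,1]$. Give every bus the band $[1-\delta,1+\delta]$, where $\delta=\eta/(Kw_{\rm tot})$. Then Assumption 1 holds with the bound $\bar\theta$. Each operation below changes every $P_{lm}$, every $P_k$, every $Q_k+\tau P_k$ and the total loss by at most $\eta$:*

*(i) replacing unit magnitudes by any magnitudes in the band;*

*(ii) starting from magnitudes in the band and admissible angles, resetting the magnitudes to 1 and clipping the angles to $[-\omega,\omega]$.*

*Proof:* The flows of a standard line are $w$ times fixed Lipschitz functions of $(U_l,U_m,\theta)$. At unit magnitudes, the larger of the two active flows is $wp(|\theta|)$, and $p'$ is bounded below by a positive constant on $[0,\pi/2]$. Thus admissible angles satisfy $|\theta|\le\omega+O(\delta)$, which is less than $\bar\theta$ for large $K$. Both operations change the flows of a line by $O(w\delta)$. Summing over the lines completes the proof. ∎

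*Remark 1:* If $\bar\theta\le\pi-2\varphi$, then $p>p(\omega)$ on all of $(\omega,\pi]$. For large $K$, the flow limits then imply the bound $\pi/2$ in (2b). Our instances therefore also fit the formulation of [1] in which angles range over $[-\pi,\pi]$. For $\tau=0$, such a choice of $\bar\theta$ is always compatible with (3).

### D. A Network Whose Absorption Is Hard to Maximize

We reduce from *restricted exact cover*. An instance has $n\ge3$ elements and $n$ triples of elements, with each element in exactly three triples. Deciding whether some of the triples partition the elements is NP-complete [13]. Convexity of the losses will force every line to one of its limits. Convexity is likewise the source of hardness for flows with convex gains in [14].

The *core* has a root bus 0 and a set $\mathcal C$ of $2n+1$ further buses: a hub, one bus per triple, and one bus per element. Its lines are standard:

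- An *inner line* of weight 3 joins the hub to each triple.
- An *inner line* of weight 1 joins each triple to each of its elements.
- A *feeder* of weight $3n$ joins the root to each bus of $\mathcal C$.

Let $(d_v,w_v)$ equal $(-n,3n)$ at the hub, $(0,6)$ at a triple, and $(1,3)$ at an element. Thus $w_v$ is the inner weight at $v$. The only power bound at $v\in\mathcal C$ is

$$P_v\ge P_v^{\min}:=d_v-3n+\varepsilon(3n+w_v).$$

Note that $P_v^{\min}\le-1$. Zero angles on the core therefore satisfy these bounds, and the flow limits, with slack at least 1.

Let $Z=\sum_{v\in\mathcal C}P_{0v}$ be the power that the core absorbs from the root. Put

$$X=3n(2n+1)(1+\varepsilon),\qquad\Lambda=2\varepsilon(6n^2+9n)\le2X .$$

The number $\Lambda$ is the loss of the core when all its lines are saturated, and $X+\sum_vP_v^{\min}=\Lambda$.

**Lemma 2:** *The following statements hold at unit magnitudes.*

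*(i) If an exact cover exists, there are admissible angles with $P_v=P_v^{\min}$ on $\mathcal C$, with $Z=X$, and with core loss $\Lambda$.*

*(ii) The relaxation can always achieve these three equalities.*

*(iii) Suppose that no exact cover exists and that $0\le\eta\le\varepsilon/(8n+4)$. Then all admissible angles with $P_v\ge P_v^{\min}-\eta$ on $\mathcal C$ satisfy $Z<X-\varepsilon/2$.*

*Proof:* For (i), set $u=1$ on each feeder, directed away from the root. Direct the inner lines from the hub to the triples and from the triples to the elements. Set $u=1$ on the four inner lines of each triple in the cover, and $u=-1$ on the others. Then

$$\sum_{m\in\mathcal N(v)}w_{vm}u_{vm}=d_v-3n,\qquad v\in\mathcal C,\tag{6}$$

and the three equalities follow from (4).

For (ii), take $W_{lm}=\cos\omega+\mathrm iu_{lm}\sin\omega$, with $u=1$ on the feeders and $u=-1/3$ on the inner lines, directed as above. The flows are $w(\pm u+\varepsilon)$. They respect the flow limits, and (6) holds again.

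For (iii), suppose that $Z\ge X-\varepsilon/2$. Let $D=\sum w(1-\ell(u))$, summed over the core lines, and let $e_v=P_v-P_v^{\min}+\eta$. These quantities are nonnegative. The core loss equals both $\Lambda-2\varepsilon D$ and $Z+\sum_vP_v$. Therefore

$$2\varepsilon D+\sum_ve_v=X-Z+(2n+1)\eta\le\tfrac34\varepsilon .$$

In particular, $D\le3/8$. By (4), the two sides of (6) differ by at most $e_v+\eta+\varepsilon D\le\varepsilon<1/2$.

Round every $u$ to its sign. Since $1-|u|\le1-\ell(u)$, the left side of (6) moves by at most $D$. Its error is then less than 1. Both sides are integers, so the signs satisfy (6) exactly.

Because $w_v+d_v<6n$, equation (6) forces every feeder to point away from the root. At a triple, (6) then forces its three element lines to point the same way. At an element, it says that exactly one inner line points inward. The triples that send power to their elements thus form an exact cover, a contradiction. ∎

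### E. Inapproximability with One Limit

*Definition 1:* A class of OPF instances has the *gap property* if the following construction exists. Given a restricted exact cover instance and an integer $R\ge1$, it produces, in time polynomial in $n$ and $\log R$, a member of the class with $O(n)$ buses and a rational number $L>0$ such that:

1. The data are rational, with numerators and denominators bounded by a polynomial in $n$ and $R$.
2. All lines are standard, all buses have a band $[1-\delta,1+\delta]$ with $\delta>0$, and Assumption 1 holds with the bound $\bar\theta$.
3. One explicit set of angles, which needs no phase shift, is feasible for all magnitudes in the band. In particular, Assumption 2 holds.
4. The relaxed optimum is at most $L$. The true optimum is at most $L$ if an exact cover exists, and exceeds $RL$ otherwise.

For such a class and any fixed $c$, approximating the optimal value within a factor $2^{|\mathcal N|^c}$ is NP-hard. Approximating it within any fixed polynomial factor is strongly NP-hard. The ratio of the true optimum to the relaxed optimum is unbounded, with no complexity assumption.

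**Theorem 2:** *Under (3), the following class has the gap property. Exactly one bus, bus 1, is limited. It has slope $\tau$, degree two, and no bounds on active power. The cost is the total loss plus $M\max\{0,P_1-P^\circ\}$, where $M>0$ and $P^\circ$ are part of the input.*

*Proof:* Choose rational angles $\beta_0<\alpha_0<\alpha_2<\beta_2$ in $J$ such that

$$\kappa(p(\beta_0))+\kappa(p(\beta_2))<\kappa(\bar x_0)+\kappa(\bar x_2),\qquad\bar x_j:=p(\alpha_j).$$

This is possible because $\kappa$ is strictly decreasing on $p(J)$ and $\beta_0$ can be chosen last, close to $\alpha_0$. Let $a=O(n^2)$ be the least integer with $a\big(p(-\beta_0)-p(-\alpha_0)\big)\ge X+1$.

Attach to the core two standard lines $(1,0)$ and $(1,2)$ of weight $a$. Put $P^\circ=a(\bar x_0+\bar x_2)$, and impose

$$P_0\ge X+a\chi(\bar x_0),\qquad Q_1+\tau P_1\le a\big(\kappa(\bar x_0)+\kappa(\bar x_2)\big).$$

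Choose the band by Lemma 1 with $\eta=c_1/n$, for a sufficiently small rational constant $c_1>0$.

*Feasibility.* Take zero angles on the core and $\theta_{1j}=\beta_j$ for $j=0,2$. All power and flow constraints hold with slack at least a positive constant. By Lemma 1(i), these angles are feasible throughout the band. They need no phase shift, because every cycle lies in the core.

*Upper bound.* If a cover exists, combine Lemma 2(i) with $\theta_{1j}=\alpha_j$. This point is feasible and has $P_1=P^\circ$. Its cost is

$$L:=\Lambda+a\sum_{j=0,2}\big(\bar x_j+\chi(\bar x_j)\big)=O(n^2).$$

By Lemma 2(ii), the relaxation can always attain this cost.

*Lower bound.* Suppose that no cover exists. Apply Lemma 1(ii) to any feasible point, and write $\xi_j=P_{1j}-a\bar x_j$ for the resulting flows. Lemma 2(iii) gives

$$P_{01}=P_0-Z\ge a\chi(\bar x_0)+\varepsilon/4 .$$

Since $\chi(\chi(x))=x$ and $-\chi'$ is bounded below, it follows that $-\xi_0\ge c_2$ for a constant $c_2>0$ independent of $c_1$.

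Write $\sigma_j=\sigma(\alpha_j)$, so that $\sigma_0>\sigma_2>0$. The capability limit holds up to $\eta$. The tangent inequalities of the convex function $\kappa$ at $\bar x_0$ and $\bar x_2$ therefore give $-\sigma_0\xi_0-\sigma_2\xi_2\le\eta$. Hence

$$P_1-P^\circ=\xi_0+\xi_2\ge\Big(\frac{\sigma_0}{\sigma_2}-1\Big)c_2-\frac\eta{\sigma_2}.$$

For small $c_1$, the original point thus satisfies $P_1-P^\circ\ge c_3$ for a rational constant $c_3>0$. Losses are nonnegative, so the choice $M=2RL/c_3$ makes its cost exceed $RL$. ∎

The costs in Theorem 2 are convex and strictly increasing, and condition (b) holds. Thus condition (a) of Theorem 1 cannot be weakened by any amount, and its exemption for degree one cannot be extended to degree two. For the constraint in [1, Remark 1], the extra charge on $P_1$ can be removed.

**Theorem 3:** *For every rational $\rho>0$ and every $\bar\theta\in(0,\varphi]$, the following class has the gap property. The cost is the total loss. The only constraint involving reactive power is $Q_1\le Q_1^{\max}$, and bus 1 has no lower bound on active power.*

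*Proof:* Here $\tau=0$. Put

$$A=2X,\qquad\gamma=\frac{\varepsilon^2}{2880A^2},\qquad\eta=10\min\{1,\rho\}\,\varepsilon\gamma A,$$

and choose the band by Lemma 1. Note that $\eta\le\varepsilon/(8n+4)$.

Let $t=\sin\theta_t/\sin\omega$, where $\tan(\theta_t/2)=1/\lceil128R/(\varepsilon\gamma^2\sin\omega)\rceil$. Put $B=A/\ell(t)$. Both numbers are rational, and

$$t\le\frac{\varepsilon\gamma^2}{64R}\le\frac\gamma2,\qquad B\ge\frac A{t^2}.$$

Attach to the core a standard line $(0,1)$ of weight $A$, lines $(1,2)$ and $(1,3)$ of weight $B$, and a line $(3,4)$ of weight $4Bt$. Impose

$$P_0\ge X,\qquad P_1\le2\varepsilon A,\qquad Q_1\le2\rho\varepsilon A,\qquad P_3\le-Bt+\varepsilon A.$$

At unit magnitudes, (4) gives

$$P_1+\rho Q_1=(1+\rho^2)\varepsilon E,\qquad E:=A\ell(u_{10})+B\ell(u_{12})+B\ell(u_{13}).\tag{7}$$

The two limits at bus 1 therefore imply $E\le2A$. The three lines at this bus must share a fixed budget of losses.

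*Feasibility.* Take zero angles on the core, and

$$u_{01}=\tfrac23,\qquad u_{12}=\tfrac{2A}{3B},\qquad u_{13}=0,\qquad u_{43}=\tfrac12 .$$

Then $P_0\ge4X/3$ and $P_3\le-3Bt/2$. At bus 1, the terms of (4) that are linear in $u$ cancel, and $E\le A$. Hence $P_1\le\varepsilon A$ and $Q_1\le\rho\varepsilon A$. Every power and flow constraint has slack at least $\eta$. Lemma 1(i) gives feasibility throughout the band, again without phase shifts.

*Upper bound.* If a cover exists, combine Lemma 2(i) with $u_{01}=u_{43}=0$ and $u_{13}=-u_{12}=t$. The four new constraints hold with equality. The loss is $\Lambda+4\varepsilon A\le3A=:L$. By Lemma 2(ii), the relaxation can always attain this value.

*Lower bound.* Suppose that no cover exists, and apply Lemma 1(ii) to any feasible point. Lemma 2(iii) gives $P_{01}\ge\varepsilon/4$. By (4), this implies $u_{01}\ge\varepsilon/(6A)$, and so

$$A\ell(u_{10})\ge\frac{\varepsilon^2}{72A}=40\gamma A.$$

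The limits at bus 1 hold up to $\eta$. Since $1+\rho\le2(1+\rho^2)$, equation (7) gives $E\le2A+2\eta/\varepsilon\le2A+20\gamma A$. Consequently,

$$\ell(u_{12})+\ell(u_{13})\le2(1-10\gamma)\,\ell(t).\tag{8}$$

The bound on $P_1$ also gives $B(u_{12}+u_{13})\le2\varepsilon A+\eta+A\le3A$, and hence $u_{12}+u_{13}\le3t^2$.

We claim that $u_{13}<(1-\gamma)t$. Otherwise, both $u_{13}$ and $-u_{12}$ are at least $(1-3\gamma)t$. By (4) and the inequality $\cos\theta_t\ge1-t^2$,

$$\frac{\ell((1-3\gamma)t)}{\ell(t)}\ge(1-3\gamma)^2\,\frac{1+\cos\theta_t}2\ge1-7\gamma .$$

This contradicts (8) and proves the claim.

It follows that $P_{31}\ge-(1-\gamma)Bt$. Using $Bt\ge A/t\ge2A/\gamma$, we obtain

$$P_{34}=P_3-P_{31}\le-\gamma Bt+\varepsilon A+\eta\le-\gamma Bt/2 .$$

Line $(3,4)$ has weight $4Bt$, so $u_{34}\le-\gamma/8$. Its loss is at least

$$\varepsilon\cdot4Bt\cdot\frac{\gamma^2}{64}\ge\frac{\varepsilon\gamma^2A}{16t}\ge4RA.$$

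The original point therefore loses at least $4RA-\eta>RL$. ∎

*Remark 2:* Condition (b) cannot be dropped from Theorem 1 either. In the last construction, fix all magnitudes at 1 and fix $P_1=2\varepsilon A$. The reactive limit can then be written as $Q_1+\tau'P_1\le2(\rho+\tau')\varepsilon A$ with any slope $\tau'$, however large. Both bounds on the optimum remain valid.

The instance also remains feasible. Starting from the feasible point above, raise $u_{12}$ until $P_1=2\varepsilon A$, which happens before $u_{12}=2A/B$. At that point $E\le4A/9+4At^2\le2A$, so (7) gives the reactive limit.

### F. Tree Networks

The core has many cycles. If many buses are limited, hardness persists with no cycles and hence no phase shifters.

**Theorem 4:** *Under (3), loss minimization is NP-hard on trees of standard lines with unit magnitudes and limits of slope $\tau$. This holds for instances that satisfy Assumptions 1 and 2 and have no active-power lower bound at any limited bus.*

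*Proof:* We first construct a five-bus network whose total injection *increases* when it receives outside power. It has standard lines $(1,0)$, $(1,2)$, $(1,3)$ and $(3,4)$, all of weight 1.

Choose rational angles $\alpha_0<\alpha_2<\alpha_3$ in $J$ and $\alpha_4\in(-\omega,0)$. Write $\bar x_j=p(\alpha_j)$, $\nu_j=\nu(\alpha_j)$ and $\sigma_j=\sigma(\alpha_j)$. Note that $\nu_4>1$. Fix $P_0=\chi(\bar x_0)$ and $P_3=\chi(\bar x_3)+\bar x_4$. With $x_j=P_{1j}$, impose at bus 1 the limits

$$\sum_{j=0,2,3}x_j\le\sum_{j=0,2,3}\bar x_j,\qquad\sum_{j=0,2,3}\kappa(x_j)\le\sum_{j=0,2,3}\kappa(\bar x_j).\tag{9}$$

If bus 0 receives power $\zeta$ from outside, then $x_0=\chi(P_0+\zeta)$. Let $G(\zeta)$ be the minimum, over $x_2$ and $x_3$, of

$$P_1+P_2+P_4=x_0+x_2+x_3+\chi(x_2)+\chi\big(P_3-\chi(x_3)\big),$$

subject to (9) and the flow limits. This is a convex program: $\kappa$ is convex, $\chi$ is convex and decreasing, and the flow limits confine $x_2$ and $x_3$ to intervals.

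At $\zeta=0$ and $x_j=\bar x_j$, stationarity with multipliers $\lambda$ and $\mu$ for (9) gives

$$\mu=\frac{\nu_3\nu_4-\nu_2}{\sigma_2-\sigma_3},\qquad\lambda=\mu\sigma_2+\nu_2-1 .$$

As $\alpha_3\downarrow\alpha_2$, we have $\mu\to+\infty$. Fix $\alpha_3$ so close to $\alpha_2$ that $\lambda,\mu>0$ and

$$1+\lambda-\mu\sigma_0=\nu_2-\mu(\sigma_0-\sigma_2)<0.\tag{10}$$

Since $\sigma_2\ne\sigma_3$, the implicit function theorem shows that equality in (9) determines $(x_2,x_3)$ smoothly for small $\zeta$. The multipliers stay positive and the flow limits stay slack, so these points are global minimizers. Thus $G$ is smooth near 0. The left side of (10) is the derivative of the optimal value with respect to $x_0$, and $x_0$ decreases with $\zeta$. Hence $G'(0)>0$.

For $v\in[-1,1]$ and a large integer constant $a$, define $F(v)=aG\big(-\chi(\varepsilon+v)/a\big)$. Then

$$F''=-G'\chi''+G''(\chi')^2/a\le-2c$$

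for a rational constant $c>0$. Therefore

$$F(v)\ge\frac{F(1)+F(-1)}2+\frac{F(1)-F(-1)}2\,v+c(1-v^2),\tag{11}$$

with equality at $v=\pm1$.

Now take positive integers $w_1,\dots,w_n$ forming an instance of the NP-complete Partition problem [15]. For each $i$, make a copy of the five-bus network with its weights and power bounds multiplied by $aw_i$. Join bus 0 of this copy to a common center by a standard line of weight $w_i$. Fix the injection at the center to $\varepsilon\sum_iw_i$.

Write the flow from the center into line $i$ as $w_i(\varepsilon+v_i)$. The feasible choices are exactly the vectors $v\in[-1,1]^n$ with $\sum_iw_iv_i=0$. In particular, $v=0$ is feasible. For a given $v$, the least total loss is the sum of the fixed injections plus $\sum_iw_iF(v_i)$.

Let $T$ be the sum of the fixed injections plus $\frac12\big(F(1)+F(-1)\big)\sum_iw_i$. If a partition exists, the optimum equals $T$ by (11). Otherwise, rounding each $v_i$ to a nearest point of $\{-1,1\}$ shows that

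$$\sum_iw_i(1-v_i^2)\ge\sum_iw_i(1-|v_i|)\ge1,$$

so the optimum is at least $T+c$. The numbers $F(\pm1)$ are fixed algebraic constants. A rational threshold between $T$ and $T+c$ can therefore be computed in polynomial time. ∎

*Remark 3:* For $\tau=0$ and $\rho>1$, these are instances of the voltage regulation problem of [6]. They meet the hypotheses of Theorem 1 in the arXiv version of that paper, with its other bounds chosen too loose to bind. That theorem asserts that the semidefinite relaxation solves every such feasible instance, and a footnote extends it to all strictly increasing costs. On trees, the semidefinite and SOCP relaxations have the same value [7], so the example of Section II contradicts the extended assertion. Theorem 4 shows that, unless P = NP, no polynomial-time method solves all such instances even for the loss objective.

## IV. Conclusions

Under the two assumptions of [1], convexification by phase shifters extends to capability limits of slope at least $\cot(\varphi-\bar\theta)$ that do not interact with an active-power lower bound. It also extends to limits of any nonnegative slope at buses of degree one. Below the threshold, one limit makes the optimal cost NP-hard to approximate within an exponential factor, even when a feasible point is known. An ordinary reactive upper limit has this effect on loss minimization, for every rational X/R ratio and however small the line angles are.

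Three questions remain. The voltage bands in Theorems 2 and 3 shrink as the instances grow, and we do not know whether hardness persists when Assumption 2 holds on a band of fixed width. Our hard networks contain buses of large degree, and the bounded-degree case is not settled here. Finally, Theorem 4 gives only weak NP-hardness and leaves approximation on trees open.
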